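\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\bh{{\mathbf{h}}}
\def\bs{{\mathbf{s}}}
\def\bff{{\mathbf{f}}}
\def\bv{{\mathbf{v}}}
\def\bw{{\mathbf{w}}}
\def\cP{{\mathcal{P}}}
\def\cH{{\mathcal{H}}}
\def\sA{{\mathsf{A}}}
\def\sF{{\mathsf{F}}}
\def\one{{\mathbf{1}}}
\def\hU{{\hat U}}
\def\hl{{\hat\lambda}}

\begin{document}

\title{The Optimal Feedback Threshold for Multi-Antenna Beamforming: Two-Sided Bounds and a Square-Root Law for Slow Gauss--Markov Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver pays a price $\alpha$ whenever it sends the channel direction, without error, to a beamforming transmitter with $L$ antennas. Huang, Lau and Kim showed that net throughput is maximized by feeding back when the beam alignment falls below a threshold that depends on the channel power $g$. Their theorem requires power and alignment to evolve independently, which excludes Gauss--Markov Rayleigh fading, and it places the threshold only between the myopic value and one. This paper proves threshold optimality among all causal policies under a weaker monotonicity condition that Gauss--Markov fading satisfies, and gives explicit nontrivial upper bounds on the threshold. The threshold is then determined for slow Gauss--Markov fading. Fix $L$, $\alpha$ and the transmit signal-to-noise ratio $P$, and let the correlation coefficient be $e^{-\eps/2}$. As $\eps\to0$, one minus the optimal threshold is asymptotic to $\min\{1,\sqrt{2L\alpha\eps(g+1/P)}/g\}$, uniformly for bounded $g$. The policy defined by this formula is optimal to within $O(\eps)$, and the maximum net throughput is obtained to the same accuracy. Finally, the optimal threshold has been expected to increase with $g$. This is shown to fail for a Gauss--Markov channel with sufficiently many antennas.
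\end{abstract}

\section{Introduction}
A transmit beamformer is useful only while it points along the channel, and keeping it aligned consumes feedback resources. An event-driven receiver sends channel state information (CSI) only when the expected gain in throughput justifies the cost. Implementing such a receiver requires knowing both the form of the best rule and the level of misalignment at which it acts. In this paper we establish the threshold form for a class of channels that includes Gauss--Markov Rayleigh fading, and we compute the threshold asymptotically when this fading is slow.

\subsection{Prior Works}
The problem was posed by Huang, Lau and Kim \cite{HLK}. Their controller observes the channel power $g$ and the squared cosine $z$ of the angle between the beamformer and the channel. With the price $\alpha$ in nats and the transmit signal-to-noise ratio (SNR) denoted by $P$, their main result is that feedback is optimal when $z<y(g)$, for some function $y$ satisfying
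\begin{equation}\label{Eq:Old}
\left(\frac{e^{-\alpha}(1+Pg)-1}{Pg}\right)^+\le y(g)\le1 .
\end{equation}
This is \cite[Theorem~1]{HLK} for a quantized state space and \cite[Proposition~1]{HLK} for the continuous one. The analysis takes the transition kernel to be the product of a kernel for $g$ and a stochastically monotone kernel for $z$. Finding a closed-form policy is left there as an open problem. The authors also expect $y$ to increase with $g$ under a suitable assumption on temporal correlation. Their extension to interference channels \cite{HLK2} keeps the product kernel, gives explicit policies for independent block fading, and again leaves monotonicity of the threshold open. For Gauss--Markov fading, the interval of periodic feedback is optimized in \cite{MS}.

Related problems arise in event-based control, starting with \cite{AB}. Threshold rules are optimal for sampling a scalar Ornstein--Uhlenbeck process \cite{OS}, and, under a cost deterioration condition, for restarting a process that is unobserved between restarts \cite{APZ}. Counterexamples to plausible monotonicity properties are known for energy harvesting transmitters \cite{SM}. The result closest to our slow-fading analysis is Henningsson's solution for resetting a multidimensional Brownian motion with a fixed quadratic cost \cite{Hen}; see also \cite[Theorems~3 and~5]{ABCS}. Our trial function is his quartic value function with a coefficient that depends on $g$, and the leading constants below can be guessed from his solution by freezing $g$.

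Freezing coefficients is also the basis of small-cost asymptotics in impulse control \cite{AMS,CRT}, which yields leading-order values and nearly optimal policies for continuous-time models. The exact continuation region of a one-dimensional model is estimated in \cite{Basei}. In our problem, near-optimality of a policy does not by itself locate the optimal threshold at a given $g$, because changing the threshold on a short interval of powers hardly affects throughput. Most of our work goes into closing this gap.

\subsection{Contributions and Organization}
As in \cite[Theorem~1]{HLK}, the receiver has one antenna and the feedback channel is perfect. There are three results.

First, Theorem~\ref{Theo:Policy} replaces the product kernel by any continuous kernel that preserves monotonicity in $z$. It shows, directly on the unquantized state space, that a continuous threshold is optimal among all causal policies. It also replaces the trivial upper bound in \eqref{Eq:Old} by explicit ones. For Gauss--Markov fading the optimal stationary policy is unique up to null sets.

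Second, Theorem~\ref{Theo:Counter} gives a Gauss--Markov example, valid for all sufficiently large arrays, in which the optimal threshold is lower at a higher channel power.

Third, Theorem~\ref{Theo:Slow}, the main result, solves the closed-form problem asymptotically for slow Gauss--Markov fading with the other parameters fixed. It determines the optimal threshold, uniformly for bounded $g$, and the maximum net throughput. The limiting gain over periodic feedback follows as a corollary.

Sections~\ref{Sec:Sys} and~\ref{Sec:Prob} set up the model and the control problem. Section~\ref{Sec:General} treats arbitrary mobility and Section~\ref{Sec:Slow} treats slow fading. Section~\ref{Sec:Con} lists open questions, and the Appendix contains the proofs.

{\bf Notation}: Vectors are in boldface, $\dagger$ is the conjugate transpose, and $(a)^+=\max(a,0)$. Rates and prices are in nats. For a kernel $K$, we write $KF(X)=\int F\,dK(X,\cdot)$ and denote its $t$th iterate by $K^t$.

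\section{System Model}\label{Sec:Sys}
The transmitter has $L\ge2$ antennas and SNR $P\in(0,\infty)$. Put $n:=L-1$ and $p:=1/P$. The channel in slot $t$ is $\bh_t=\sqrt{g_t}\,\bs_t\in\mathbb{C}^L$ with $\|\bs_t\|=1$. If $\bff$ is the unit beamformer held at the start of the slot, the state is
\[
X_t=(g_t,z_t)\in\mathcal X:=(0,\infty)\times[0,1],\qquad z_t:=|\bs_t^\dagger\bff|^2 .
\]
The receiver chooses $\mu_t\in\{0,1\}$. If $\mu_t=1$, it pays $\alpha\in(0,\infty)$ and the beamformer immediately becomes $\bs_t$. The state after the decision is thus $X_t^+=(g_t,1)$ if $\mu_t=1$ and $X_t^+=X_t$ otherwise. A \emph{causal policy} chooses $\mu_t$ from present and past observations, possibly with independent randomization. Let $\cH_t$ be the history up to and including $\mu_t$.

\begin{assumption}\label{AS:Markov}
Given $\cH_t$, the state $X_{t+1}$ has law $K(X_t^+,\cdot)$, where $X\mapsto K(X,\cdot)$ is continuous in total variation. The first marginal of $K((g,z),\cdot)$ does not depend on $z$. The resulting Markov chain $\{g_t\}$ is stationary, and $R_0:=\E[\ln(1+Pg)]<\infty$.
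\end{assumption}

\begin{assumption}\label{AS:Mono}
If $F$ is bounded, continuous and nonincreasing in $z$ for every $g$, then $KF$ is nonincreasing in $z$ for every $g$.
\end{assumption}

The model of \cite[Proposition~1]{HLK} satisfies both assumptions. Its transition densities are Lipschitz, which gives continuity in total variation by Scheff\'e's lemma. Assumption~\ref{AS:Mono} follows by applying stochastic monotonicity of the $z$-kernel for each value of the next power.

Our main example is \emph{Gauss--Markov fading},
\begin{equation}\label{Eq:GM}
\bh_{t+1}=\rho\,\bh_t+\sigma\bw_t,\qquad \rho=e^{-\eps/2},\quad\sigma^2=1-\rho^2,\quad\eps>0,
\end{equation}
where $\bh_0,\bw_0,\bw_1,\dots$ are independent $\mathcal{CN}(0,\mathbf I)$ vectors. Its kernel is not a product: without feedback, the law of $z_{t+1}$ concentrates at $z_t$ as $g_t\to\infty$, whereas it tends to the beta$(1,n)$ law as $g_t\to0$. The next proposition covers this channel, and more generally isotropic channels whose direction is more likely to move a short distance than a long one.

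\begin{proposition}\label{Prop:Iso}
Suppose that, given the past, $g_{t+1}$ and the line spanned by $\bs_{t+1}$ have a joint density $\kappa(g_t,g_{t+1},|\bs_t^\dagger\bs_{t+1}|^2)$ with respect to the product of Lebesgue and uniform measures. If $\kappa$ is nondecreasing in its last argument, then Assumption~\ref{AS:Mono} holds. Gauss--Markov fading satisfies this condition and Assumption~\ref{AS:Markov}.
\end{proposition}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Iso}.\end{IEEEproof}

It is often convenient to split the power into the captured part $a:=gz$ and the missed part $b:=g(1-z)$. Feedback maps $(a,b)$ to $(a+b,0)$. Under \eqref{Eq:GM} and between feedback instants, $a$ and $b$ evolve independently, as squared norms of Gauss--Markov vectors of dimensions $1$ and $n$.

\section{Problem Formulation}\label{Sec:Prob}
Define the rate loss and the cost in slot $t$ by
\[
\ell(g,z):=\ln\frac{1+Pg}{1+Pgz},\qquad c_t:=\ell(X_t^+)+\alpha\mu_t .
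\]
The net throughput of a policy $\cP$ is
\[
J(\cP):=R_0-\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[c_t],
\]
and $J^\star$ is its supremum over causal policies.

We compare policies over random horizons. For bounded functions $F(g,z)$ and $\psi(g)$, a fixed initial state $X_0$, and a stopping time $\tau$ of finite mean, let
\begin{equation}\label{Eq:M}
M_\tau(F,\psi):=\E\Big[\sum_{t<\tau}\big(c_t-\psi(g_t)\big)+F(X_\tau)\Big]-F(X_0).
\end{equation}
The policy will be clear from the context.

\section{Feedback Control Policy: General Mobility}\label{Sec:General}

\subsection{Threshold Structure and Bounds}
Since the controller cannot affect $g$, it is enough to compare each state with the aligned state of the same power. This leads to an optimality equation with a bounded solution, even though the rewards are unbounded.

\begin{lemma}\label{Lem:Bellman}
Under Assumptions~\ref{AS:Markov} and~\ref{AS:Mono}, there is a continuous $U:\mathcal X\to[0,\alpha]$, nonincreasing in $z$, such that
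\begin{equation}\label{Eq:Bellman}
U=\min(\alpha,D),\qquad D:=\ell+KU-\lambda,\qquad\lambda(g):=KU(g,1).
\end{equation}
Every causal policy satisfies $M_\tau(U,\lambda)\ge0$. Equality holds for the policy $\cP^\star$ that feeds back exactly when $D(X_t)>\alpha$.
\end{lemma}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Bellman}.\end{IEEEproof}

Fix one such $U$. For Gauss--Markov fading, more can be said about $D$. Let $K^t_{i,j}$ be the $t$-step kernel under which $a$ and $b$ are the squared norms of independent Gauss--Markov vectors of dimensions $i$ and $j$, so that $K^t=K^t_{1,n}$. Let $\partial$ denote differentiation in $b$ at fixed $g$. In the coordinates $(a,b)$ it equals $\partial_b-\partial_a$.

\begin{lemma}\label{Lem:Deriv}
Consider Gauss--Markov fading and $t\ge1$. Then
\begin{align}
\partial K^tF&=\frac{K^t_{1,L}F-K^t_{2,n}F}{e^{\eps t}-1}&&\text{for bounded measurable }F,\label{Eq:D1}\\
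\partial K^tF&=\rho^{2t}K^t_{2,L}\,\partial F&&\text{for }F(a,b)\in C^1\text{ with bounded gradient.}\label{Eq:D2}
\end{align}
Moreover, for every integer $S\ge1$,
\begin{equation}\label{Eq:DUB}
D(g,z)\le\sum_{t=0}^{S-1}\ell(\rho^{2t}g,z)+K^SU(g,z)-K^SU(g,1).
\end{equation}
\end{lemma}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Deriv}.\end{IEEEproof}

To state the bounds, define
\[
Y(g,c):=\left(\frac{e^{-c}(1+Pg)-1}{Pg}\right)^+,\qquad
\alpha_0(g):=\E\big[\min(\alpha,\ell(X_1))\mid X_0^+=(g,1)\big].
\]
Thus $Y(g,c)$ is the smallest $z$ with $\ell(g,z)\le c$, and $\alpha_0$ depends on only one transition of the channel.

\begin{theorem}\label{Theo:Policy}
Let Assumptions~\ref{AS:Markov} and~\ref{AS:Mono} hold.
\begin{enumerate}
\item The policy $\cP^\star$ is optimal among all causal policies, and $J^\star=R_0-\E[\lambda(g)]$. There is a continuous $y:(0,\infty)\to[0,1)$ such that $\cP^\star$ feeds back exactly when $z<y(g)$.
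\item For every $g$,
\begin{equation}\label{Eq:Bounds}
Y(g,\alpha)\le y(g)\le Y(g,\alpha_0(g)).
\end{equation}
\item For Gauss--Markov fading, every optimal stationary policy agrees with $\cP^\star$ Lebesgue almost everywhere, so $y$ is unique. In addition,
\begin{equation}\label{Eq:BoundsGM}
y(g)\le\min\Big\{z\in[0,1]:\ \sum_{t=0}^\infty\ell(\rho^{2t}g,z)\le\alpha\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Policy}.\end{IEEEproof}

The lower bound in \eqref{Eq:Bounds} is the one in \eqref{Eq:Old}. The new upper bounds match it in two regimes.
\begin{enumerate}
\item Suppose that $z_1<1$ almost surely after feedback, as it is under \eqref{Eq:GM}. Dominated convergence gives $\alpha_0(g)/\alpha\to1$ as $\alpha\to0$. Hence $1-y(g)\sim\alpha(1+Pg)/(Pg)$ at low prices.
\item Keeping only the term $t=0$ in \eqref{Eq:BoundsGM} gives $Y(g,\alpha)$, and the remaining sum vanishes as $\rho\to0$. Hence the bounds also meet at high mobility.
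\end{enumerate}

\subsection{Dependence on Channel Power}
The loss $\ell(g,z)$ increases with $g$, which suggests that $y$ should increase too; see the second remark after \cite[Theorem~1]{HLK}. This can fail even under \eqref{Eq:GM}, for which the chain $\{g_t\}$ is stochastically monotone.

\begin{theorem}\label{Theo:Counter}
Consider Gauss--Markov fading with $\rho^2=1/2$, $\alpha=\ln(10/7)$ and any fixed $P$. As $L\to\infty$,
\[
y(4L)\to\frac{98}{125}=0.784,\qquad y(6L)\to\frac{27}{35}=0.771\ldots
\]
In particular, $y(4L)>y(6L)$ for all sufficiently large $L$.
\end{theorem}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Counter}.\end{IEEEproof}

The powers in this example are well above the mean $L$. The theorem rules out a general monotonicity result, but says nothing about small arrays or typical powers.

\section{Feedback Control Policy: Slow Fading}\label{Sec:Slow}
In this section the channel is \eqref{Eq:GM}, the parameters $L$, $P$ and $\alpha$ are fixed, and $\eps$ is sufficiently small. The letter $C$ and the symbol $O(\cdot)$ denote constants and bounds that depend only on $L$, $P$ and $\alpha$. In statements restricted to $g\le G$, they may also depend on $G$.

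\subsection{Closed-Form Policy}
Define
\[
k:=\sqrt{2L\alpha\eps},\qquad\gamma:=(p+g)^{-1/2},\qquad x:=\frac{b\gamma}{k}.
\]
Let $\hat\cP$ be the policy that feeds back exactly when $x>1$. Its threshold on $z$ is
\begin{equation}\label{Eq:yhat}
\hat y(g):=\left(1-\frac{\sqrt{2L\alpha\eps\,(g+1/P)}}{g}\right)^+ .
\end{equation}
Following \cite{Hen}, we approximate $U$ and $\lambda$ by
\[
\hU:=\alpha\Big(1-\big((1-x)^+\big)^2\Big),\qquad
\hl:=\frac nL\,k\gamma=\frac{2\alpha n\eps\gamma}{k}.
\]

\begin{lemma}\label{Lem:Approx}
For every initial state and every stopping time of finite mean,
\begin{align}
M_\tau(\hU,\hl)&\ge-C\eps\,\E[\tau]&&\text{under every causal policy,}\label{Eq:ALow}\\
M_\tau(\hU,\hl)&\le C\big(\eps\,\E[\tau]+\sqrt\eps\big)&&\text{under }\hat\cP.\label{Eq:AUp}
\end{align}
The constants can be chosen uniformly over prices in $[\alpha,4\alpha]$.
\end{lemma}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Approx}.\end{IEEEproof}

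\subsection{Optimal Threshold and Net Throughput}
Lemma~\ref{Lem:Approx} controls $\lambda-\hl$ on average, which is enough to find $J^\star$. Locating the threshold requires control over a single feedback cycle from a prescribed power. A cycle lasts about $\eps^{-1/2}$ slots, whereas $g$ decorrelates in about $\eps^{-1}$ slots, so we work on an intermediate time scale. Put
\[
T:=\eps^{-3/5},\qquad\delta:=\eps^{1/20}.
\]
Let $N$ be independent of the channel, with $\Pr(N>t)=(1-1/T)^t$ for $t=0,1,\dots$, and define
\[
\Psi(g):=\E\Big[\sum_{t<N}(\lambda-\hl)(g_t)\ \Big|\ g_0=g\Big].
\]
The next lemma shows that $\Psi$ is almost constant over the distance $\eps^{1/4}$ that $\sqrt g$ travels in a cycle. It is proved by letting one link copy the feedback decisions of another.

\begin{lemma}\label{Lem:Couple}
For all $g,g'>0$,
\[
|\Psi(g)|\le C,\qquad|\Psi(g)-\Psi(g')|\le C\big(\delta+\eps^{-1/5}|\sqrt g-\sqrt{g'}|\big).
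\]
\end{lemma}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Couple}.\end{IEEEproof}

This estimate turns averaged bounds into pointwise ones.

\begin{lemma}\label{Lem:Point}
For every fixed $G<\infty$ and all states with $g\le G$,
\[
|U-\hU|\le C\delta,\qquad\lambda\le\hl+C\sqrt{\delta\eps}.
\]
\end{lemma}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Point}.\end{IEEEproof}

\begin{theorem}\label{Theo:Slow}
Consider Gauss--Markov fading with $L\ge2$, $P$ and $\alpha$ fixed, and let $\eps\to0$.
\begin{enumerate}
\item For every $G<\infty$, the optimal threshold satisfies, uniformly in $0<g\le G$,
\begin{equation}\label{Eq:Law}
1-y(g)=\big(1+O(\eps^{1/40})\big)\min\left\{1,\frac{\sqrt{2L\alpha\eps\,(g+1/P)}}{g}\right\}.
\end{equation}
\item With $g$ having the density $g^{L-1}e^{-g}/(L-1)!$,
\begin{equation}\label{Eq:Value}
J^\star=R_0-(L-1)\sqrt{\frac{2\alpha\eps}{L}}\ \E\big[(g+1/P)^{-1/2}\big]+O(\eps).
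\end{equation}
The policy with threshold \eqref{Eq:yhat} achieves $J(\hat\cP)\ge J^\star-O(\eps)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Slow}.\end{IEEEproof}

Three features of the theorem deserve comment.
\begin{enumerate}
\item The interval in \eqref{Eq:Old} does not depend on mobility. By \eqref{Eq:Law}, the myopic rule tolerates a misalignment that is too large by a factor of order $\eps^{-1/2}$.
\item Under a product kernel, the threshold is argued in \cite{HLK} to be insensitive to $g$ at high SNR. Here $1-\hat y(g)\approx\min\{1,\sqrt{2L\alpha\eps/g}\}$ when $Pg\gg1$. The dependence on $g$ remains because a stronger channel changes direction more slowly.
\item The function $\hat y$ is nondecreasing. The monotonicity that fails in Theorem~\ref{Theo:Counter} therefore holds to leading order in slow fading.
\end{enumerate}

Let $J_{\rm per}$ be the supremum of net throughput over periodic feedback policies.

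\begin{corollary}\label{Cor:Per}
Under the conditions of Theorem~\ref{Theo:Slow},
\[
\lim_{\eps\to0}\frac{R_0-J^\star}{R_0-J_{\rm per}}=\sqrt{\frac{L-1}{L}}\cdot\frac{\E[(g+1/P)^{-1/2}]}{\sqrt{\E[(g+1/P)^{-1}]}}<1 .
\]
\end{corollary}
\begin{IEEEproof}The proof is in Appendix~\ref{App:Per}.\end{IEEEproof}

The first factor corresponds to the known gain of event triggering for Brownian motion in $2(L-1)$ real dimensions \cite[Theorem~5]{ABCS}. The second is the gain from adapting to the channel power. For $L=2$ their product tends to $\sqrt{\pi/8}\approx0.63$ as $P\to\infty$.

\section{Conclusion}\label{Sec:Con}
With a perfect feedback channel, threshold control is optimal under Assumptions~\ref{AS:Markov} and~\ref{AS:Mono}, which allow power and alignment to be coupled. For slow Gauss--Markov fading, the threshold and the throughput loss obey explicit square-root laws. For large arrays at a fixed mobility, the threshold need not increase with the power.

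Several questions remain. The exponent $1/40$ in \eqref{Eq:Law} has not been optimized, and the error terms are not claimed to be uniform in $L$, $P$ or $\alpha$. We do not know whether $y$ is monotone for small arrays. Quantized feedback and non-Markov channels such as Clarke's model are not treated.

\appendix

\subsection{Proof of Proposition~\ref{Prop:Iso}}\label{App:Iso}
We use a reflection argument of the kind familiar from spherical rearrangements \cite{BT}. Fix the present and next powers $g,g'$. Write $\kappa(\cdot)=\kappa(g,g',\cdot)$ and $\phi=F(g',\cdot)$. By uniform approximation we may assume $\phi\in C^1$ and $\phi'\le0$.

Take $\bff$ to be the first coordinate vector. Let $Q_\theta$ be the real rotation by $\theta\in[0,\pi/2]$ in the first two coordinates and let $\bs=Q_\theta\bff$, so that $z=\cos^2\theta$. It suffices to show that
\[
I(\theta):=\int\kappa(|\bs^\dagger\bv|^2)\phi(|v_1|^2)\,d\bv=\int\kappa(|w_1|^2)\phi(|[Q_\theta\bw]_1|^2)\,d\bw
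\]
is nondecreasing, where the integrals are over the unit sphere. Differentiating the second form and changing variables back gives
\[
I'(\theta)=\int\kappa(|\bs^\dagger\bv|^2)\,\big(-\phi'(|v_1|^2)\big)\,2\,\mathrm{Re}(\bar v_1v_2)\,d\bv .
\]
The map $v_2\mapsto-v_2$ preserves the measure and $|v_1|$, and reverses the sign of $\mathrm{Re}(\bar v_1v_2)$. Also,
\[
|\bs^\dagger\bv|^2=\cos^2\theta\,|v_1|^2+\sin^2\theta\,|v_2|^2+\sin(2\theta)\,\mathrm{Re}(\bar v_1v_2).
\]
In each reflected pair, the point with the positive sign therefore has at least as large a weight $\kappa$. Hence $I'\ge0$, and integration over $g'$ gives Assumption~\ref{AS:Mono}.

Under \eqref{Eq:GM}, average the density of $\bh_{t+1}$ over the common phase of its entries. The result is a function of $(g,g')$ times $I_0(2\rho\sqrt{gg'}\,|\bs_t^\dagger\bs_{t+1}|/\sigma^2)$, and the modified Bessel function $I_0$ is increasing. Assumption~\ref{AS:Markov} follows from the unitary invariance of $\bw_t$ and the continuity in total variation of a Gaussian law as a function of its mean.

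\subsection{Proof of Lemma~\ref{Lem:Bellman}}\label{App:Bellman}
Let $\mathcal C$ be the set of continuous functions $\mathcal X\to[0,\alpha]$ that are nonincreasing in $z$. It is convex and closed under locally uniform convergence. Define
\[
(\sF F)(g,z):=\min\{\alpha,\ \ell(g,z)+KF(g,z)-KF(g,1)\}.
\]
The two assumptions give $\sF\mathcal C\subset\mathcal C$. Continuity of $K$ in total variation makes $\sF\mathcal C$ equicontinuous, and hence relatively compact. If $F_j\to F$ in $\mathcal C$, then $\sF F_j\to\sF F$ pointwise by dominated convergence, and locally uniformly by equicontinuity. The Schauder--Tychonoff theorem provides a fixed point $U$, which satisfies \eqref{Eq:Bellman}.

Since $D(g,1)=0$, every policy satisfies
\begin{equation}\label{Eq:Step}
c_t-\lambda(g_t)+\E[U(X_{t+1})\mid\cH_t]=\mu_t\alpha+(1-\mu_t)D(X_t)\ge U(X_t),
\end{equation}
with equality under $\cP^\star$. Sum over $t<\min(\tau,j)$, take expectations and let $j\to\infty$. The limit is justified because $c_t\ge0$, the functions $U$ and $\lambda$ are bounded, and $\E[\tau]<\infty$.

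This argument uses only the conditional law of $X_{t+1}$. It remains valid for any enlarged history under which that law is still $K(X_t^+,\cdot)$.

\subsection{Proof of Lemma~\ref{Lem:Deriv}}\label{App:Deriv}
Put $q=\rho^{2t}$. Let $B_i$ be the $t$-step kernel of the squared norm in dimension $i\ge1$, so that $K^t_{i,j}=B_i\otimes B_j$. We use the classical Poisson mixture form of the noncentral chi-square law: $B_i(a,\cdot)$ is a gamma law with scale $1-q$ and shape $i+m$, where $m$ is Poisson with mean $qa/(1-q)$. Differentiating the Poisson weights, and integrating by parts against the gamma densities, give respectively
\[
(B_i\phi)'=\frac{q}{1-q}(B_{i+1}-B_i)\phi,\qquad(B_{i+1}-B_i)\phi=(1-q)B_{i+1}\phi'.
\]
Applying the first identity in each variable proves \eqref{Eq:D1}, also for $F$ of linear growth. The second gives
\[
(1-q)K^t_{2,L}(\partial_b-\partial_a)F=(K^t_{2,L}-K^t_{2,n})F-(K^t_{2,L}-K^t_{1,L})F,
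\]
and \eqref{Eq:D2} follows.

We have $\partial\ell=1/(p+a)$. The function $1/(p+\|\bv\|^2)$ is superharmonic on $\mathbb C^2=\mathbb R^4$, since its Laplacian is $-8p/(p+\|\bv\|^2)^3$. Its average under an isotropic Gaussian law is thus at most its value at the mean. By \eqref{Eq:D2}, $\partial K^t\ell\le q/(p+qa)$. Write $[F]:=F(g,z)-F(g,1)$. Integrating in $b$ at fixed $g$ yields
\[
[K^t\ell]\le\ln\frac{p+qg}{p+qgz}=\ell(\rho^{2t}g,z),
\]
which also holds for $t=0$.

The function $D-U=(D-\alpha)^+$ is nonincreasing in $z$. By Assumption~\ref{AS:Mono} and truncation, so is $K^t(D-U)$. Since $K^t\lambda$ does not depend on $z$,
\[
[K^tU]\le[K^tD]=[K^t\ell]+[K^{t+1}U].
\]
Starting from $D=[\ell]+[KU]$ and iterating proves \eqref{Eq:DUB}.

\subsection{Proof of Theorem~\ref{Theo:Policy}}\label{App:Policy}
Apply Lemma~\ref{Lem:Bellman} with a deterministic horizon, divide by the horizon and use the stationarity of $g_t$. This gives $J(\cP)\le R_0-\E[\lambda(g)]=J(\cP^\star)$ for every causal $\cP$.

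The function $D$ is continuous, strictly decreasing in $z$, and zero at $z=1$. Therefore
\[
y(g):=\min\{z\in[0,1]:D(g,z)\le\alpha\}
\]
is continuous and less than one, and $D>\alpha$ exactly when $z<y(g)$. This proves 1).

Monotonicity of $KU$ gives $D\ge\ell$. Hence $U\ge\min(\alpha,\ell)$ and $\lambda\ge\alpha_0$. Since $KU\le\alpha$, we obtain $\ell\le D\le\ell+\alpha-\alpha_0$, which proves 2).

For 3), consider a stationary policy. Let $r$ equal $\min(1,|D-\alpha|)$ at the states where it differs from $\cP^\star$, and zero elsewhere. The slack in \eqref{Eq:Step} is at least $r(X_t)$. The set $\{D=\alpha\}$ is null, and $K$ has an almost everywhere positive density. If the two policies differ on a set of positive measure, then $Kr$ is positive and continuous. It follows that
\[
\E[r(X_{t+1})]\ge\E\big[\min_zKr(g,z)\big]>0
\]
for all $t$, so the policy is not optimal.

Finally, \eqref{Eq:D1} gives $[K^SU]\le\alpha b/(e^{\eps S}-1)$. Letting $S\to\infty$ in \eqref{Eq:DUB} proves \eqref{Eq:BoundsGM}.

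\subsection{Proof of Theorem~\ref{Theo:Counter}}\label{App:Counter}
Say that a sequence of states, indexed by $L$, has \emph{type} $(u,\xi)$ if $g/L\to u>0$ and $-\ln z\to\xi\in[0,\infty)$. Along such a sequence, $\ell\to\xi$. By the law of large numbers, the next state without feedback satisfies $g/L\to(u+1)/2$ and $a/L\to ue^{-\xi}/2$ in probability. Its type is thus, in probability,
\[
\Big(\frac{u+1}2,\ \xi+\ln\frac{u+1}{u}\Big).
\]
Recall that $0\le U\le\alpha$ for every $L$. If $U$ has the same limit along all sequences of this new type, then $KU$ has that limit along all sequences of type $(u,\xi)$.

Let $u_0\in\{4,6\}$, $u_{i+1}=(u_i+1)/2$ and $d_i=\ln(1+1/u_i)$. Then
\[
(e^{d_0},e^{d_1},e^{d_2})=\Big(\frac54,\frac75,\frac{11}7\Big)\ \text{ for }u_0=4,\qquad
(e^{d_0},e^{d_1},e^{d_2})=\Big(\frac76,\frac97,\frac{13}9\Big)\ \text{ for }u_0=6.
\]
As $e^\alpha=10/7$, both cases satisfy
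\[
d_0<d_1<\alpha<d_2,\qquad\alpha<d_0+d_1,\qquad2(d_1-d_0)<\alpha .
\]
We now apply \eqref{Eq:Bellman} backwards.
\begin{itemize}
\item For type $(u_3,\xi)$ with $\xi\ge d_2$, the bound $D\ge\ell$ gives $U\to\alpha$.
\item For type $(u_2,\xi)$, both $KU$ and $\lambda$ tend to $\alpha$. Hence $U\to\min(\alpha,\xi)$.
\item For type $(u_1,\xi)$, we get $D\to\xi+\min(\alpha,\xi+d_1)-d_1$. If $\xi\ge d_0$, this gives $U\to\alpha-(d_1-\xi)^+$.
\item For type $(u_0,\xi)$, we get $D\to\xi+\min(\xi,d_1-d_0)$.
\end{itemize}
The last limit is strictly increasing in $\xi$ and equals $\alpha$ at $\xi=\alpha-(d_1-d_0)$. Therefore $y(u_0L)\to e^{-\alpha+d_1-d_0}$. This is $\frac7{10}\cdot\frac{28}{25}$ for $u_0=4$ and $\frac7{10}\cdot\frac{54}{49}$ for $u_0=6$.

\subsection{Proof of Lemma~\ref{Lem:Approx}}\label{App:Approx}
One slot of \eqref{Eq:GM} has the law of the Ornstein--Uhlenbeck process $d\bh=-\frac12\bh\,du+d\mathbf W$ run for time $\eps$, where $\mathbf W$ is a standard complex Brownian motion. In this proof a subscript $u$ denotes continuous time, with the beamformer fixed. On functions of $(g,b)$ the generator is
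\begin{equation}\label{Eq:Gen}
\sA F=gF_{gg}+2bF_{gb}+bF_{bb}+(L-g)F_g+(n-b)F_b .
\end{equation}
Put $v:=b\gamma^2=k\gamma x$, so that $\ell=-\ln(1-v)\ge v$. Since $b\le g$, $g\gamma^2\le1$ and $\gamma^2\le P$, differentiation gives, uniformly over all states,
\begin{equation}\label{Eq:Ax}
\sA x=\frac{n\gamma}k+O(x),\qquad\sA x^2=\frac{2Lv}{k^2}+O(x^2),\qquad|\sA v|+|\sA\gamma|\le C .
\end{equation}

\emph{Lower bound:} As a function of $x$, $\hU$ has a Lipschitz derivative and is piecewise $C^2$. It\^o's formula therefore applies, with
\[
\eps\sA\hU=\alpha\eps\,\one_{\{x<1\}}\sA(2x-x^2)=\one_{\{x<1\}}(\hl-v)+O(\eps).
\]
By \eqref{Eq:Ax}, the expectations of $\hl$ and $v$ change by $O(\eps)$ during a slot. Hence
\begin{equation}\label{Eq:KU}
K\hU-\hU=\hl-v+H+O(\eps),\qquad
H:=\frac1\eps\int_0^\eps\E\big[\one_{\{x_u\ge1\}}(v_u-\hl_u)\big]du .
\end{equation}
On $\{x\ge1\}$ we have $v\ge k\gamma>\hl$, so $H\ge0$. Thus $\ell+K\hU-\hl\ge\hU-C\eps$ at every state. Apply this at $X_t^+$, use $\alpha\mu_t+\hU(X_t^+)\ge\hU(X_t)$, and sum as in Appendix~\ref{App:Bellman}. This proves \eqref{Eq:ALow}.

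\emph{A boundary estimate:} From any state with $x\ge1$ and $b\le1$, we claim that $\Pr(x_u>1)$ is at least a positive absolute constant for every $u\in(0,\eps]$.

Let $w_0$ and $w_1$ be the independent $\mathcal{CN}(0,1)$ innovations along $\bff$ and along the part of $\bh$ orthogonal to $\bff$. On the event $\{|w_0|\le1,\ \mathrm{Re}\,w_1\ge3\}$,
\[
\sqrt{a_u}\le\sqrt a+\sqrt u,\qquad
\sqrt{b_u}\ge\sqrt b-\frac u2+3\sqrt{\frac u2}\ge\sqrt b+\sqrt u .
\]
The sign of $x-1$ is that of $(b^2-k^2b)-k^2(p+a)$. Initially $b\ge k/\gamma\ge k\sqrt p>4k^2$. On the above event, $b^2-k^2b$ therefore increases by at least $2b^{3/2}\sqrt u\ge4kb\sqrt u$. The term $k^2(p+a)$ increases by at most $k^2(2\sqrt{au}+u)\le3k^2\sqrt u/\gamma\le3kb\sqrt u$. Hence $x_u>1$, which proves the claim.

By the Markov property, for any initial state and $u<\eps$,
\begin{equation}\label{Eq:Boundary}
\Pr(x_u\ge1,\ b_u\le1)\le C\Pr(x_\eps>1).
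\end{equation}

\emph{Upper bound:} Start from $x_0\le1$. By \eqref{Eq:Ax}, $\sA(x-x_0)^2\le(C/k)(1+(x-x_0)^2)$. Gronwall's inequality gives
\begin{equation}\label{Eq:Moment}
\E[(x_u-x_0)^2]\le C\sqrt\eps\qquad(u\le\eps).
\end{equation}
Use $v=k^2x^2/b$ when $b>1$, and use $v\le Ckx$ with $x\le2+(x-x_0)^2$ when $b\le1$. This gives
\[
v\,\one_{\{x\ge1\}}\le Ck\,\one_{\{x\ge1,\,b\le1\}}+Ck(x-x_0)^2+k^2x^2 .
\]
By \eqref{Eq:Boundary} and \eqref{Eq:Moment}, $H\le C\sqrt\eps\Pr(x_\eps>1)+C\eps$. Also $\ell\le v+C\eps$ on $\{x\le1\}$, because $v\le Ck$ there.

Under $\hat\cP$, the state $X_t^+$ always has $x\le1$, and $\alpha\mu_t+\hU(X_t^+)=\hU(X_t)$. So \eqref{Eq:KU} gives
\[
c_t-\hl(g_t)+\E[\hU(X_{t+1})\mid\cH_t]-\hU(X_t)\le C\eps+C\sqrt\eps\,\E[\mu_{t+1}\mid\cH_t].
\]
Let $Z:=\E[\sum_{t<\tau}\mu_t]$. Summing this inequality, and using \eqref{Eq:M} for a lower bound, we obtain
\[
\alpha Z-C\sqrt\eps\,\E[\tau]-\alpha\le M_\tau(\hU,\hl)\le C\eps\,\E[\tau]+C\sqrt\eps\,(Z+1).
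\]
Thus $Z\le C(1+\sqrt\eps\,\E[\tau])$, and \eqref{Eq:AUp} follows. All the estimates are uniform over prices in $[\alpha,4\alpha]$.

\subsection{Proof of Lemma~\ref{Lem:Couple}}\label{App:Couple}
\emph{Boundedness:} Put $V:=U-\hU$, so that $|V|\le\alpha$. Under any policy,
\begin{equation}\label{Eq:Theta}
\Theta_\tau:=M_\tau(\hU,\hl)-M_\tau(U,\lambda)=\E\sum_{t<\tau}(\lambda-\hl)(g_t)+V(X_0)-\E[V(X_\tau)].
\end{equation}
Lemmas~\ref{Lem:Bellman} and~\ref{Lem:Approx} give
\begin{equation}\label{Eq:ThetaB}
\Theta_\tau\ge-C\eps\,\E[\tau]\ \text{ under }\cP^\star,\qquad
\Theta_\tau\le C(\eps\,\E[\tau]+\sqrt\eps)\ \text{ under }\hat\cP .
\end{equation}
For $\tau=N$, the expected sum in \eqref{Eq:Theta} equals $\Psi(g_0)$ under either policy. As $\eps T\le1$, we get $|\Psi|\le C$. In the rest of the proof we may therefore assume $|\sqrt g-\sqrt{g'}|\le\eps^{1/5}=\sqrt{\eps T}$.

\emph{Coupling:} Run one link from $(g,1)$ under $\cP^\star$. Run a second link, marked by primes, from $(g',1)$ with the same decisions $\mu_t$. Give both the same missed power $b_t$. This is possible because $b$ evolves independently of $a$ and is reset to zero in both links simultaneously.

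Couple the captured powers by reflection \cite{LR}. If their values after the decision are $a$ and $a'$, let their next values be the squared moduli at $s=1$ of the planar paths
\[
\rho\sqrt a+\sigma\beta_s,\qquad\rho\sqrt{a'}+\sigma\beta'_s\qquad(0\le s\le1).
\]
Here $\beta$ is a fresh standard complex Brownian motion. The Brownian motion $\beta'$ has the same imaginary part as $\beta$. Its real increments are opposite to those of $\beta$ until the paths meet, and equal to them afterwards. Each link has kernel $K$ given the joint history. Since $U(\cdot,1)=0$, Lemma~\ref{Lem:Bellman} gives
\begin{equation}\label{Eq:Mimic}
\Psi(g)=\E\Big[\sum_{t<N}(c_t-\hl(g_t))+U(X_N)\Big],\qquad
\Psi(g')\le\E\Big[\sum_{t<N}(c'_t-\hl(g'_t))+U(X'_N)\Big].
\end{equation}

Let $\Delta_t:=|\sqrt{a_t}-\sqrt{a'_t}|$, measured before the decision. Until the paths meet, their distance moves within each slot as a real Brownian motion of variance $2\sigma^2$ per slot. Between slots it cannot increase, because taking a modulus, the feedback map $r\mapsto\sqrt{r^2+b}$, and multiplication by $\rho$ are all $1$-Lipschitz. Once the paths meet, the two links coincide forever.

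There is thus a real Brownian motion $W$, of variance $2\sigma^2$ per slot, such that $\Delta_t\le\Delta_0+|W_t|$ and the links have met by the time $W$ hits $-\Delta_0$. We have $\eps/2\le\sigma^2\le\eps$, $\E[N^{-1/2}]\le CT^{-1/2}$ and $\E[N^6]\le CT^6$. The reflection principle and Gaussian moments now give
\begin{equation}\label{Eq:Delta}
\Pr(\Delta_N>0)\le\frac{C\Delta_0}{\sqrt{\eps T}},\qquad
\E\sum_{t<N}\Delta_t^{10}\le CT(\eps T)^5=C\eps^{7/5}.
\end{equation}

\emph{Comparison of costs:} At fixed $b$, with $r=\sqrt a$,
\[
\Big|\frac{d\ell}{dr}\Big|=\frac{2r}{p+r^2}\cdot\frac b{p+g}\le\sqrt P\,\min(1,\ell).
\]
Hence $|c'_t-c_t|\le C\Delta_t$ always. By Gronwall's inequality, $|c'_t-c_t|\le Cc_t\Delta_t$ when $\Delta_t\le1$. Also $|\hl(g'_t)-\hl(g_t)|\le C\sqrt\eps\,\Delta_t$.

Put $\zeta:=\eps^{3/20}$ and distinguish $\Delta_t\le\zeta$ from $\Delta_t>\zeta$. The two summands in \eqref{Eq:Mimic} then differ by at most
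\[
C\zeta(c_t+\sqrt\eps)+C\zeta^{-9}\Delta_t^{10}.
\]
The equality in \eqref{Eq:Mimic} and $|\Psi|\le C$ give $\E\sum_{t<N}c_t\le CT\sqrt\eps=C\eps^{-1/10}$. The terminal terms differ by at most $\alpha\one_{\{\Delta_N>0\}}$. Using \eqref{Eq:Delta},
\[
\Psi(g')-\Psi(g)\le C\big(\zeta\eps^{-1/10}+\zeta^{-9}\eps^{7/5}+\eps^{-1/5}\Delta_0\big).
\]
The first two terms in the bracket both equal $\delta$. Exchanging $g$ and $g'$ finishes the proof.

\subsection{Proof of Lemma~\ref{Lem:Point}}\label{App:Point}
By its definition, $\Psi$ satisfies $\lambda-\hl=\Psi-K\Psi+K\Psi/T$. Since $\Psi$ is bounded, every stopping time of finite mean satisfies
\begin{equation}\label{Eq:Poisson}
\E\sum_{t<\tau}(\lambda-\hl)(g_t)=\Psi(g_0)-\E[\Psi(g_\tau)]+O(\E[\tau]/T).
\end{equation}

\emph{Length of a cycle:} Let $g_0\le G$, and use either $\cP^\star$ or $\hat\cP$. Let $\tau$ be the first $t\ge0$ at which the policy feeds back or $|\sqrt{g_t}-\sqrt{g_0}|>1$. Let $\mathcal E$ be the event that this last inequality holds at $\tau$. Before $\tau$ there is no feedback, so $c_t=\ell(X_t)$ regardless of the price.

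Put $\tau_j:=\min(\tau,j)$. Both policies satisfy $M_{\tau_j}(\hU,\hl)\le C+C\E[\tau_j]/T$. For $\hat\cP$ this follows from \eqref{Eq:AUp}. For $\cP^\star$ it follows from \eqref{Eq:Theta}, \eqref{Eq:Poisson} and $M_{\tau_j}(U,\lambda)=0$. We also apply \eqref{Eq:ALow} at the price $4\alpha$, for which $\hl$ doubles. The two bounds give
\[
\E\sum_{t<\tau_j}(\ell-\hl)(X_t)\le C+\frac{C\E[\tau_j]}T,\qquad
\E\sum_{t<\tau_j}(\ell-2\hl)(X_t)\ge-4\alpha-C\eps\,\E[\tau_j].
\]
Subtraction yields $\E\sum_{t<\tau_j}\hl(g_t)\le C+C\E[\tau_j]/T$. Before $\tau$ we have $\hl\ge\sqrt\eps/C$, while $1/T=o(\sqrt\eps)$. Letting $j\to\infty$ gives $\E[\tau]\le C\eps^{-1/2}$.

For $t<\tau$, both $\bh_t$ and $\bh_0$ are bounded. By \eqref{Eq:GM}, the conditional mean increment of $\|\bh_t-\bh_0\|^2$ is then at most $C\eps$. Therefore
\begin{equation}\label{Eq:Exit}
\Pr(\mathcal E)\le\E[(\sqrt{g_\tau}-\sqrt{g_0})^2]\le C\eps\,\E[\tau]\le C\sqrt\eps .
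\end{equation}

\emph{Bound on $U-\hU$:} By Lemma~\ref{Lem:Couple} and \eqref{Eq:Exit}, the quantity in \eqref{Eq:Poisson} is at most
\[
C(\delta+\eps^{-1/5}\eps^{1/4}+\eps^{1/10})\le C\delta
\]
in absolute value. Outside $\mathcal E$, under $\cP^\star$ we have $U(X_\tau)=\alpha$ and so $V(X_\tau)\ge0$. Outside $\mathcal E$, under $\hat\cP$ we have $\hU(X_\tau)=\alpha$ and so $V(X_\tau)\le0$. The two inequalities in \eqref{Eq:ThetaB} now give $V(X_0)\ge-C\delta$ and $V(X_0)\le C\delta$, respectively. As $G$ is arbitrary, this bound is available on any fixed bounded range of powers.

\emph{Bound on $\lambda$:} Take $S:=\lceil\sqrt{\delta/\eps}\,\rceil$, so that $\eps S\le\delta$. Under $K^S_{1,L}$, $K^S_{2,n}$ and $K^S_{2,L}$, the total power is the squared norm of a Gauss--Markov vector. Starting from $g\le G$, the mean square change in $\sqrt g$ is thus at most $C\eps S$.

Apply the bound on $V$ when this change is at most one, and Chebyshev's inequality otherwise. Then \eqref{Eq:D1} gives
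\[
|\partial K^SV|\le\frac{C(\delta+\eps S)}{\eps S}\le C\sqrt{\delta/\eps}.
\]
Next, $\partial\hU\le2\alpha\gamma/k$, and $\gamma$ is Lipschitz in $\sqrt g$. By \eqref{Eq:D2},
\[
\partial K^S\hU\le\frac{2\alpha}k\big(\gamma+C\sqrt{\eps S}\big)\le\frac{2\alpha\gamma}k+C\sqrt{\delta/\eps}.
\]
Integrate both bounds in $b$ and substitute into \eqref{Eq:DUB}. Since $\ell(\rho^{2t}g,z)\le Pb$, we obtain, on every fixed bounded range of powers,
\begin{equation}\label{Eq:Slope}
U\le D\le2\alpha x+Cb\sqrt{\delta/\eps}.
\end{equation}

Finally, take one step from $(g,1)$ with $g\le G$. The probability that $\sqrt g$ moves by more than one is at most $C\eps$. Moreover $Kb(g,1)=n\sigma^2\le n\eps$, and \eqref{Eq:Ax} and \eqref{Eq:Moment} give $Kx(g,1)\le n\eps\gamma/k+C\eps$. By \eqref{Eq:Slope},
\[
\lambda(g)=KU(g,1)\le\frac{2\alpha n\eps\gamma}k+C\sqrt{\delta\eps}+C\eps\le\hl(g)+C\sqrt{\delta\eps}.
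\]

\subsection{Proof of Theorem~\ref{Theo:Slow}}\label{App:Slow}
Apply Lemma~\ref{Lem:Approx} with a deterministic horizon tending to infinity. Every causal policy has average cost at least $\E[\hl(g)]-C\eps$, and $\hat\cP$ has average cost at most $\E[\hl(g)]+C\eps$. Since $\hl=n\sqrt{2\alpha\eps/L}\,\gamma$, this proves 2).

For 1), put $\eta:=C_1\sqrt\delta=C_1\eps^{1/40}$, where $C_1$ is a sufficiently large constant. Consider a state $X_0$ with $g_0\le G$.

If $x\le1-\eta$ at $X_0$, Lemma~\ref{Lem:Point} gives $U\le\alpha-\alpha\eta^2+C\delta<\alpha$. Hence $D<\alpha$, and $\cP^\star$ does not feed back.

Suppose instead that $x\ge1+\eta$ at $X_0$. Let $\tilde U$ be the function $\hU$ formed with the price $\tilde\alpha:=(1+\eta)^2\alpha\le4\alpha$. At this price, $x$ becomes $x/(1+\eta)$ and $\hl$ becomes $(1+\eta)\hl$. In particular, $\tilde U(X_0)=\tilde\alpha$.

Run $\cP^\star$ up to the stopping time $\tau$ of Appendix~\ref{App:Point}. No price is paid before $\tau$. Subtracting $M_\tau(U,\lambda)=0$ from \eqref{Eq:ALow} at the price $\tilde\alpha$ gives
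\[
\E\sum_{t<\tau}\big((1+\eta)\hl-\lambda\big)(g_t)\le\E[(\tilde U-U)(X_\tau)]-(\tilde U-U)(X_0)+C\eps\,\E[\tau].
\]
We have $(\tilde U-U)(X_0)\ge\tilde\alpha-\alpha$ and $(\tilde U-U)(X_\tau)\le\tilde\alpha-\alpha+\alpha\one_{\mathcal E}$. By \eqref{Eq:Exit}, the right side is at most $C\eps\,\E[\tau]$. By Lemma~\ref{Lem:Point}, applied to powers up to $(\sqrt G+1)^2$, each summand on the left is at least $\sqrt{\delta\eps}$ when $C_1$ is large. Thus
\[
\sqrt{\delta\eps}\ \E[\tau]\le C\eps\,\E[\tau].
\]
Since $\E[\tau]$ is finite and $\eps=o(\sqrt{\delta\eps})$, this forces $\tau=0$. Hence $\cP^\star$ feeds back at $X_0$.

The policy $\cP^\star$ feeds back exactly when $b>g(1-y(g))$. As $b$ ranges over $[0,g]$ and $x=b\gamma/k$, the two cases imply
\[
(1-\eta)\min(g,k/\gamma)\le g(1-y(g))\le(1+\eta)\min(g,k/\gamma).
\]
Dividing by $g$ gives \eqref{Eq:Law}.

\subsection{Proof of Corollary~\ref{Cor:Per}}\label{App:Per}
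Let $\phi(u)$ be the mean of $\ell$ at time $u$ for the Ornstein--Uhlenbeck channel started from $(g,1)$, with $g$ stationary. This function does not depend on $\eps$. It is continuous, is positive for $u>0$, and has a positive limit at infinity. By \eqref{Eq:Gen}, $\sA\ell$ is bounded and continuous, and equals $n\gamma^2$ at $b=0$. Hence $\phi(u)\sim n\E[\gamma^2]u$ as $u\to0$.

Feedback with period $S$ has average cost
\[
\frac\alpha S+\frac1S\sum_{t=0}^{S-1}\phi(\eps t).
\]
Taking $S$ of order $\eps^{-1/2}$ makes this $O(\sqrt\eps)$, whereas it stays bounded away from zero if $\eps S$ does. It is therefore enough to consider $\eps S\to0$. The cost is then $\alpha/S+(1+o(1))\,n\E[\gamma^2]\eps(S-1)/2$. Minimizing over $S$ gives
\[
R_0-J_{\rm per}\sim\sqrt{2\alpha n\eps\,\E[\gamma^2]}.
\]
The stated limit follows from \eqref{Eq:Value}, and it is less than one by the Cauchy--Schwarz inequality.

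\begin{thebibliography}{99}

\bibitem{HLK} K.~Huang, V.~K.~N. Lau, and D.~Kim, ``Event-driven optimal feedback control for multi-antenna beamforming,'' arXiv:0909.4983, 2009.

\bibitem{HLK2} K.~Huang, V.~K.~N. Lau, and D.~Kim, ``Stochastic control of event-driven feedback in multi-antenna interference channels,'' arXiv:1012.4072, 2010.

\bibitem{MS} K.~Mamat and W.~Santipach, ``On optimizing feedback interval for temporally correlated MIMO channels with transmit beamforming and finite-rate feedback,'' arXiv:1703.03499, 2017.

\bibitem{AB} K.~J. {\AA}str\"om and B.~Bernhardsson, ``Comparison of periodic and event based sampling for first-order stochastic systems,'' in \emph{Proc. 14th IFAC World Congress}, 1999, pp.~301--306.

\bibitem{OS} T.~Z. Ornee and Y.~Sun, ``Sampling and remote estimation for the Ornstein--Uhlenbeck process through queues: Age of information and beyond,'' arXiv:1902.03552, 2019.

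\bibitem{APZ} K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang, ``Threshold structure of optimal policies in restart POMDPs,'' arXiv:2608.10936, 2026.

\bibitem{SM} B.~Sayedana and A.~Mahajan, ``Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters,'' arXiv:1910.03556, 2019.

\bibitem{Hen} T.~Henningsson, ``Stochastic event-based control and estimation,'' Ph.D. dissertation, Lund University, 2012.

\bibitem{ABCS} M.~Thelander Andr\'en, B.~Bernhardsson, A.~Cervin, and K.~Soltesz, ``On event-based sampling for LQG-optimal control,'' arXiv:1703.10489, 2017.

\bibitem{AMS} A.~Altarovici, J.~Muhle-Karbe, and H.~M. Soner, ``Asymptotics for fixed transaction costs,'' arXiv:1306.2802, 2013.

\bibitem{CRT} J.~Cai, M.~Rosenbaum, and P.~Tankov, ``Asymptotic lower bounds for optimal tracking: A linear programming approach,'' arXiv:1510.04295, 2015; and ``Asymptotic optimal tracking: Feedback strategies,'' arXiv:1603.09472, 2016.

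\bibitem{Basei} M.~Basei, ``Optimal price management in retail energy markets: An impulse control problem with asymptotic estimates,'' arXiv:1803.08166, 2018.

\bibitem{BT} A.~Baernstein II and B.~A. Taylor, ``Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space,'' \emph{Duke Math. J.}, vol.~43, pp.~245--268, 1976.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers, ``Coupling of multidimensional diffusions by reflection,'' \emph{Ann. Probab.}, vol.~14, pp.~860--872, 1986.

\end{thebibliography}

\end{document}
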